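\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ko}{K_{\rm opt}}
\newcommand{\Kb}{\overline K}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Low}{Low}

\title{Learning Linear Quadratic Regulators from Noisy Data\\ without the Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven designs of Linear Quadratic Regulators usually need data that excite every
direction of the state space well above the noise. We replace this requirement with
conditions that do not involve the state dimension. Consider a stabilizable, possibly
unstable plant with measured state, with $\|A\|\le a$ and with a Riccati solution of norm
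at most $p$. We give a semidefinite program that uses one experiment from rest per input
and has a single parameter, an accuracy $\tau\le1/4$. Suppose that the experiments have
length $T\gtrsim p\log(ap/\tau)$ and that the noise-to-signal ratio, over all
superpositions of the data, is $\lesssim\tau/(ap^{3/2}+p\log T)$. The noise is otherwise
arbitrary. Then the program returns a stabilizing static gain. Its relative error is at
most $4\tau^2$ for impulses at the actuators, and for initial states spanned by those of
any additional experiments. For single-input plants and large $a$ and $p$, we prove that
no method that computes a static gain from experiments started at rest can improve either
requirement, apart from universal constants and the term $\log T$.
\end{abstract}

\section{Introduction}

Direct data-driven control computes a feedback law from recorded trajectories without
first identifying the plant. Its appeal is greatest for plants that are too complex to
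model. One would therefore like to know whether the amount and the quality of the data
must be set by the order of the plant, as in identification, or only by how hard the
plant is to control. We study this question for the Linear Quadratic Regulator (LQR).

\medskip\noindent\emph{The LQR problem and the rank condition}\medskip

De Persis and Tesi \cite{DPT} gave semidefinite programs (SDPs) that return a controller
with guaranteed relative error and assume no noise statistics. One of them gains
robustness from a soft constraint and needs no noise bound. Their error bounds, like the
later ones in \cite{DTD}, require the matrix of input and state samples to have rank
$n+m$, where $n$ and $m$ are the numbers of states and inputs. The certainty-equivalence
bounds of \cite{MTR,SF} likewise start from a model that is accurate in all directions.
In the informativity framework \cite{vW1,vW2}, a gain must stabilize all plants that
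explain the data, and this forces the state samples to have rank $n$. For a controllable
plant, knowing that it is controllable or stabilizable does not help \cite{Sh}.

Fewer than $n$ samples are known to suffice for stabilization in several settings. With
noise-free data, $n$ can be replaced by the order of a minimal realization \cite{WP}. The
methods of \cite{HWQ,ZNQ1} learn only the unstable subspace, under conditions on the
eigenvalues. The output-feedback method of \cite{ZNQ2} is independent of $n$ under
Gaussian sensor noise, provided that no eigenvalue lies on the unit circle and that the
stable part satisfies a small-gain condition. For the LQR itself, dimension-free regret
bounds are available when the noise is stochastic and a stabilizing gain is given
\cite{PSAB}. On the negative side, there are classes of plants for which learning to
stabilize is exponentially hard in $n$ \cite{CH,Ts,Ze}.

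\medskip\noindent\emph{Our contribution}\medskip

We consider all stabilizable plants with measured state. Following \cite{SF}, we measure
difficulty by a bound $p$ on the norm of the Riccati solution, together with a bound
$a\ge1$ on $\|A\|$.

\begin{enumerate}
\item[(i)] \emph{Dimension-free guarantees.} We give an SDP that uses $m$ experiments
started at rest. It returns a stabilizing static gain if their length is
$T\gtrsim p\log(ap/\tau)$ and their noise-to-signal ratio, defined in \eqref{eq:snr}, is
$\delta\lesssim\tau/(ap^{3/2}+p\log T)$. The relative error is at most $4\tau^2$ for
impulses at the actuators. Each further experiment, subject to the same noise condition,
extends this bound to one more direction of the initial state (Theorem~\ref{th:main}).

\item[(ii)] \emph{Few priors.} The SDP is given $\tau$, but not $p$, $a$ or $\delta$.
We assume no rank condition on the states, no controllability, no spectral gap, no initial
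stabilizing gain and no noise statistics.

\item[(iii)] \emph{Matching lower bounds.} For $m=1$ and large $a,p$, every method that
computes a static gain from experiments started at rest needs $T\gtrsim p\log(ap/\tau)$
and $\delta\lesssim\tau/(ap^{3/2})$ to give the same guarantee. Stabilization alone needs
these inequalities with $\tau=1$. No such method can guarantee a small relative error
for all initial states (Theorem~\ref{th:lower}).
\end{enumerate}

For $n\gg mp$, a noise bound alone cannot give such a guarantee. Noise-free data
collected from rest on \emph{any} of these plants, of any length, are also explained by
an unstabilizable plant with a relative disturbance that is exponentially small in
$n/(mp)$ (Proposition~\ref{pr:barrier}).

The design has two steps. Superpositions of the experiments give a finite-horizon optimal
policy that depends on the whole input history. We then select the \emph{smallest} static
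gain that imitates this policy on the data. The first step is classical: it is the use of
trajectories as a model \cite{Wi}, as in LQ design from Markov parameters \cite{FW}. The
second takes the soft constraint of \cite{DPT} as its only objective. The principle that
an approximate input-output description suffices for stabilization is also classical
\cite{TDT}. What we add are the finite-sample guarantees for a static gain and the
thresholds at which they fail.

\medskip\noindent\emph{Outline of the paper}\medskip

Section~\ref{s:aux} collects auxiliary facts. Section~\ref{s:prob} describes the data and
the SDP, and Section~\ref{s:main} proves the guarantees. Section~\ref{s:lower} proves the
lower bounds. Section~\ref{s:ext} treats practical aspects, and Section~\ref{s:end}
concludes.

\section{Notation and auxiliary facts}\label{s:aux}

We write $|x|$ for the Euclidean norm, $|x|_M^2:=x^\top Mx$, and $\|M\|$ for the spectral
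norm. For a signal $z$ we set $\|z\|_N^2:=\sum_{k=0}^{N-1}|z(k)|^2$, and $\|z\|$ is its
$\ell_2$ norm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad z(k):=\begin{bmatrix}x(k)\\u(k)\end{bmatrix},
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $(A,B)$ stabilizable. The LQR cost is
$\|z\|^2$. Other positive definite weights reduce to this case by a change of
coordinates. Let $P\succeq I$ be the stabilizing solution of the Riccati equation, and set
\[
R:=I+B^\top PB,\qquad \Ko:=-R^{-1}B^\top PA,\qquad F:=A+B\Ko .
\]
The Riccati equation is equivalent to the identity
\begin{equation}\label{eq:ric}
|x|^2+|u|^2+|Ax+Bu|_P^2=|x|_P^2+|u-\Ko x|_R^2\qquad\text{for all }x,u .
\end{equation}
For $p,a\ge1$, let $\mathcal C(p,a)$ be the class of stabilizable pairs, of any dimensions,
with $\|P\|\le p$ and $\|A\|\le a$. To a trajectory of \eqref{eq:sys} we associate the signal
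\[
v:=R^{1/2}(u-\Ko x).
\]

\begin{lemma}\label{le:ric}
Let $(A,B)\in\mathcal C(p,a)$ and $N\ge1$.
\begin{enumerate}
\item[(a)] If $d=0$, then $\|z\|_N^2+|x(N)|_P^2=|x(0)|_P^2+\|v\|_N^2$.
\item[(b)] $|F^kx|_P^2\le(1-1/p)^k|x|_P^2$, \ $\|F^k\|^2\le p(1-1/p)^k$, \ and \
$\|R^{1/2}\Ko\|\le a\sqrt p$.
\item[(c)] If $u=\Ko x$ and $x(0)=0$, then $\|z\|_N\le2p\|d\|_N$.
\item[(d)] Let $J_N(x)$ be the minimum of $\|z\|_N^2$ when $d=0$ and $x(0)=x$. Then
$J_N(x)\le|x|_P^2\le(1+pe^{-N/p})J_N(x)$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See the appendix.\medskip

Let $S\succ0$ have $N\times N$ blocks. Completing squares from the last block of variables
to the first gives a unique factorization $S=L^\top\Lambda L$, with $\Lambda\succ0$ block
diagonal and $L$ block lower triangular with identity diagonal blocks. We call it the
\emph{causal factorization} of $S$. The next lemma is a block form of a known perturbation
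bound for the Cholesky factorization \cite{DOV}.

\begin{lemma}\label{le:chol}
Suppose that $\|S-I\|\le\epsilon<1$. Then
\[
\|\Lambda-I\|\le\epsilon,\qquad
\|L-I\|\le\lceil\log_2N\rceil\,\epsilon\,\frac{1+\epsilon}{1-\epsilon}.
\]
\end{lemma}
\noindent\emph{Proof.} See the appendix.

\section{Problem definition and data-driven formulation}\label{s:prob}

\subsection{The LQR problem and the data}

For a stabilizing gain $K$, let $P_K$ solve
\[
P_K=I+K^\top K+(A+BK)^\top P_K(A+BK).
\]
The cost of $u=Kx$ from the initial state $x$ is $|x|_{P_K}^2$, and the squared
$\mathcal H_2$ norm considered in \cite{DPT} is $\trace P_K$. If the plant is at rest and
an impulse $u_0$ enters at the actuators, the cost including the impulse is
$u_0^\top(I+B^\top P_KB)u_0$. The gain $\Ko$ minimizes all these quantities. We want to
approach their minima using noisy data only.

The data consist of $m+r$ experiments of length $T$ on \eqref{eq:sys}, where $r\ge0$ and
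$T$ is a multiple of $4$.
\begin{enumerate}
\item The first $m$ experiments start at rest. Their states, inputs and disturbances at
time $k$ are the columns of $X(k)$, $U(k)$ and $D(k)$. Thus $X(0)=0$. We assume that
$U(0)$ is nonsingular.
\item The other $r$ experiments are optional. They give $X_e(k)$, $U_e(k)$ and $D_e(k)$,
and $E:=X_e(0)\in\mathbb R^{n\times r}$ has full column rank.
\end{enumerate}
The inputs are otherwise arbitrary and may be generated by feedback. The disturbances are
not measured. Their values at time $T-1$ do not affect the data, so we set them to zero.

For $c\in\mathbb R^r$ and $g(0),\dots,g(T-1)\in\mathbb R^m$, define the \emph{superposition}
\begin{equation}\label{eq:sup}
\begin{bmatrix}x(k)\\u(k)\\d(k)\end{bmatrix}
:=\begin{bmatrix}X_e(k)\\U_e(k)\\D_e(k)\end{bmatrix}c
+\sum_{j=0}^k\begin{bmatrix}X(k-j)\\U(k-j)\\D(k-j)\end{bmatrix}g(j),
\qquad 0\le k<T .
\end{equation}
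Because $X(0)=0$, this is a trajectory of \eqref{eq:sys} with $x(0)=Ec$. Because $U(0)$ is
nonsingular, $c$ and $u$ can be chosen freely and they determine $g$ causally. The state
$x(k)$ is then a known linear function of $c,u(0),\dots,u(k-1)$.

We say that the data have \emph{noise-to-signal ratio at most $\delta$} if
\begin{equation}\label{eq:snr}
\|d\|_T\le\delta\|z\|_T\qquad\text{for every superposition \eqref{eq:sup}.}
\end{equation}
This is our only assumption on the noise. It holds for all inputs if $d=\Delta z$ with
$\|\Delta\|\le\delta$.

It also follows from the usual bounds when the inputs are impulses. Let $U(0)=\alpha I$,
let all other inputs be zero, and let $E^\top E=\alpha^2I$. Then
$\|z\|_T^2\ge\alpha^2(|c|^2+\|g\|_T^2)$, while $d$ is a convolution with the kernel
$[D_e(k)\ D(k)]$. Bounding the Fourier transform of this kernel shows that
\eqref{eq:snr} holds with either of
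\begin{equation}\label{eq:imp}
\delta=\frac1\alpha\sum_k\big\|[D_e(k)\ \ D(k)]\big\|,\qquad
\delta=\frac{\sqrt T}{\alpha}\|D_0\|,
\end{equation}
where, as in \cite{DPT}, the columns of $D_0$ are all the disturbance samples.

\subsection{A data-driven SDP formulation}

Let $H:=T/2$ and $w:=(c,u(0),\dots,u(H-1))$. Define $S\succ0$ by the least-squares problem
\begin{equation}\label{eq:S}
w^\top Sw:=\min_{u(H),\dots,u(T-1)}\|z\|_T^2 ,
\end{equation}
where $z$ is the superposition determined by $c$ and $u$. Let $S=L^\top\Lambda L$ be its
causal factorization, with blocks indexed by $-1,0,\dots,H-1$. The index $-1$ refers to
$c$ and is absent if $r=0$. Setting $\hat u(k):=u(k)-(Lw)_k$, we have
\[
w^\top Sw=|c|_{\Lambda_{-1}}^2+\sum_{k=0}^{H-1}|u(k)-\hat u(k)|_{\Lambda_k}^2 .
\]
Thus $\hat u(k)$, which depends only on $c,u(0),\dots,u(k-1)$, is the input that the data
recommend after that history.

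Let $\mathcal X$ and $\widehat{\mathcal U}$ be the matrices that map $w$ to the stacked
vectors $x(k)$ and $\hat u(k)$, $0\le k<H$. Both are computed from the data. Given
$\tau>0$, the design is
\begin{equation}\label{eq:sdp}
\begin{array}{l}
\min_{(\gamma,K)}\ \gamma\\[2pt]
\text{subject to}\\[4pt]
\left\{\begin{array}{l}
\begin{bmatrix}\tau^2S&\big((I_H\otimes K)\mathcal X-\widehat{\mathcal U}\big)^\top\\
(I_H\otimes K)\mathcal X-\widehat{\mathcal U}&I_H\otimes\Lambda_0^{-1}\end{bmatrix}\succeq0\\[16pt]
\begin{bmatrix}\gamma I&K^\top\\K&\Lambda_0^{-1}\end{bmatrix}\succeq0 .
\end{array}\right.
\end{array}
\end{equation}
By Schur complements, \eqref{eq:sdp} minimizes $\|\Lambda_0^{1/2}K\|$ subject to
\begin{equation}\label{eq:fit}
\|\Lambda_0^{1/2}(Kx-\hat u)\|_H^2\le\tau^2\,w^\top Sw\qquad\text{for all }w .
\end{equation}
Condition \eqref{eq:fit} says little about $K$ in directions that are weakly excited, and
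a large gain could satisfy it by fitting the noise there. The objective prevents this.

\section{Data-driven solution with noisy data}\label{s:main}

Let $\Kb$ be an optimal gain for \eqref{eq:sdp}, and let $C:=R^{1/2}(\Kb-\Ko)$. The matrix
$C$ need not be small, since the data do not determine $\Ko$. We will show instead that
\begin{equation}\label{eq:goal}
\|Cx\|^2\le3\tau^2\big(|x(0)|_P^2+\|v\|^2\big)=3\tau^2\|z\|^2
\end{equation}
along every square-summable noise-free trajectory with $x(0)\in\im E$. The equality is
Lemma~\ref{le:ric}(a). Stability and the error bounds both follow from the inequality.

\subsection{Stability and performance analysis}

Throughout this subsection, $(A,B)\in\mathcal C(p,a)$, condition \eqref{eq:snr} holds, and
\begin{equation}\label{eq:hyp}
0<\tau\le\frac14,\qquad T\ge8p\ln\frac{100\,ap}{\tau},\qquad
\delta\le\frac{\tau}{100\,p\,(a\sqrt p+\log_2T)} .
\end{equation}
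Define
\[
\varepsilon:=2p\delta,\qquad q:=e^{-T/(8p)},\qquad \eta:=pe^{-H/p}=pq^4,\qquad
\varepsilon_1:=3\varepsilon+\eta,\qquad
\theta:=\sqrt{\frac{1+\varepsilon_1}{1-\varepsilon_1}} .
\]
By \eqref{eq:hyp}, $q\le\tau/(100ap)$ and $\varepsilon(a\sqrt p+\log_2T)\le\tau/50$. Since
$Tq\le3p$, we also have $\eta\log_2T\le3p^2q^3\le\tau/1000$. Therefore
\begin{equation}\label{eq:num}
\varepsilon_1\log_2T\le\frac{\tau}{16},\qquad\varepsilon_1\le\frac1{64},\qquad\theta\le1.02 .
\end{equation}

Given a superposition and its signal $v$, let $x^\circ$ solve
\begin{equation}\label{eq:clean}
x^\circ(k+1)=Fx^\circ(k)+BR^{-1/2}v(k),\qquad x^\circ(0)=Ec,
\end{equation}
and set $u^\circ:=\Ko x^\circ+R^{-1/2}v$. Then $z^\circ=(x^\circ,u^\circ)$ is a noise-free
trajectory with the same $v$. The difference $z-z^\circ$ is the response of the
\emph{optimal closed loop} to $d$. Hence Lemma~\ref{le:ric}(c) and \eqref{eq:snr} give
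\begin{equation}\label{eq:gap}
\|z-z^\circ\|_T\le\varepsilon\|z\|_T .
\end{equation}
This is why open-loop instability causes no loss. Finally, let
\[
y:=\big((E^\top PE)^{1/2}c,\,v(0),\dots,v(H-1)\big)=:Vw .
\]
The matrix $V$ is block lower triangular, with diagonal part
$V_0=\mathrm{diag}((E^\top PE)^{1/2},R^{1/2},\dots,R^{1/2})$. In particular it is
invertible, so $y$ can be chosen freely.

The first lemma shows that $\Ko$ agrees with the policy computed from the data.

\begin{lemma}\label{le:feas}
For all $w$,
\begin{align}
&(1-\varepsilon_1)|y|^2\le w^\top Sw\le(1+\varepsilon_1)|y|^2,\label{eq:a}\\
&(1-\varepsilon_1)R\preceq\Lambda_0\preceq(1+\varepsilon_1)R,\label{eq:b}\\
&\|R^{1/2}(\Ko x-\hat u)\|_H\le\tau|y|/15 .\label{eq:c}
\end{align}
In particular, $\Ko$ satisfies \eqref{eq:fit}, and \eqref{eq:sdp} has an optimal solution.
\end{lemma}

\begin{proof}
Fix $w$. This fixes $z^\circ(k)$ for $k<H$, as well as $x^\circ(H)$. On the remaining
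interval $H\le k<T$, the sequences $u$, $v$ and $u^\circ$ are in one-to-one correspondence.
The minimum of $\|z^\circ\|_T^2$ over $u(H),\dots,u(T-1)$ is therefore
$\|z^\circ\|_H^2+J_H(x^\circ(H))$. By Lemma~\ref{le:ric}(a),
$|y|^2=\|z^\circ\|_H^2+|x^\circ(H)|_P^2$. By Lemma~\ref{le:ric}(d), the minimum then lies
between $|y|^2/(1+\eta)$ and $|y|^2$. Using \eqref{eq:gap},
\[
\frac{|y|^2}{(1+\eta)(1+\varepsilon)^2}\le w^\top Sw\le\frac{|y|^2}{(1-\varepsilon)^2},
\]
which implies \eqref{eq:a} because $\varepsilon\le1/200$.

By \eqref{eq:a}, $\widetilde S:=V^{-\top}SV^{-1}$ satisfies
$\|\widetilde S-I\|\le\varepsilon_1$. Its causal factors are
\[
\widetilde L=V_0LV^{-1},\qquad\widetilde\Lambda=V_0^{-1}\Lambda V_0^{-1}.
\]
It has at most $H+1$ block rows, and $\lceil\log_2(H+1)\rceil\le\log_2T$.
Lemma~\ref{le:chol} and \eqref{eq:num} give $\|\widetilde\Lambda-I\|\le\varepsilon_1$,
which implies \eqref{eq:b}, and $\|\widetilde L-I\|\le\theta^2\tau/16\le\tau/15$. For
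$k\ge0$, the $k$-th block of $(\widetilde L-I)y=V_0Lw-Vw$ is
\[
R^{1/2}\big(u(k)-\hat u(k)\big)-R^{1/2}\big(u(k)-\Ko x(k)\big)
=R^{1/2}\big(\Ko x(k)-\hat u(k)\big).
\]
This proves \eqref{eq:c}.

Together, \eqref{eq:a}--\eqref{eq:c} show that $\Ko$ satisfies \eqref{eq:fit}, even with
$\theta\tau/15$ in place of $\tau$. The set of feasible gains is closed and the objective
is coercive, so the minimum is attained.
\end{proof}

The next lemma passes from the noisy data on a finite horizon to the true plant on the
infinite horizon. Both passages use the minimality of $\Kb$.

\begin{lemma}\label{le:loop}
We have $\|C\|\le2.1\,a\sqrt p$. Moreover, for every $c\in\mathbb R^r$ and $v\in\ell_2$,
the solution of \eqref{eq:clean} satisfies
\[
\|Cx^\circ\|^2\le3\tau^2\big(|Ec|_P^2+\|v\|^2\big).
\]
\end{lemma}

\begin{proof}
Since $\Ko$ is feasible, $\|\Lambda_0^{1/2}\Kb\|\le\|\Lambda_0^{1/2}\Ko\|$. By
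\eqref{eq:b} and Lemma~\ref{le:ric}(b), $\|R^{1/2}\Kb\|\le\theta a\sqrt p$. This gives the
bound on $\|C\|$.

\emph{Finite horizon.} By \eqref{eq:fit}, \eqref{eq:a} and \eqref{eq:b}, we have
$\|R^{1/2}(\Kb x-\hat u)\|_H\le\theta\tau|y|$. With \eqref{eq:c}, this gives
$\|Cx\|_H\le1.1\,\tau|y|$. Applying \eqref{eq:gap} to the minimizer in \eqref{eq:S},
\[
\|C(x-x^\circ)\|_H\le\|C\|\,\varepsilon\sqrt{1+\varepsilon_1}\,|y|\le0.05\,\tau|y| .
\]
Since $y$ is arbitrary, every solution of \eqref{eq:clean} satisfies
\begin{equation}\label{eq:fin}
\|Cx^\circ\|_H\le1.15\,\tau\big(|Ec|_P^2+\|v\|_H^2\big)^{1/2}.
\end{equation}

\emph{Infinite horizon.} Partition the time axis into consecutive intervals
$\mathcal I_0,\mathcal I_1,\dots$ of length $H/2$. Write $x^\circ=\sum_ix^i$, where $x^i$
is the response of \eqref{eq:clean} to the restriction $v^i$ of $v$ to $\mathcal I_i$.
The initial state $Ec$ is assigned to $x^0$, and the other responses start from zero. Set
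\[
s_0^2:=|Ec|_P^2+\|v^0\|^2,\qquad s_i:=\|v^i\|\quad(i\ge1),\qquad s^2:=\sum_is_i^2 .
\]

By time invariance and \eqref{eq:fin}, the restriction of $Cx^i$ to
$\mathcal I_i\cup\mathcal I_{i+1}$ has norm at most $1.15\,\tau s_i$. At each time, at most
two of these restrictions are nonzero. Their sum therefore has norm at most
$1.15\sqrt2\,\tau s$.

By Lemma~\ref{le:ric}(a), $|x^i|_P\le s_i$ at the start of $\mathcal I_{i+1}$, and from
then on $x^i$ evolves under $F$. Let $l\ge2$. By Lemma~\ref{le:ric}(b),
$|x^i|_P\le q^{l-1}s_i$ at the start of $\mathcal I_{i+l}$. By Lemma~\ref{le:ric}(a) again,
the restriction of $x^i$ to $\mathcal I_{i+l}$ has norm at most $q^{l-1}s_i$. For fixed
$l$, these restrictions have disjoint supports. Summing over $l\ge2$,
\[
\|Cx^\circ\|\le\Big(1.15\sqrt2\,\tau+\|C\|\frac q{1-q}\Big)s
\le(1.63+0.03)\,\tau s\le\sqrt3\,\tau s.\qedhere
\]
\end{proof}

We can now state the main result.

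\begin{theorem}\label{th:main}
Let $(A,B)\in\mathcal C(p,a)$, with $n$ and $m$ arbitrary. Let the data be as in
Section~\ref{s:prob}, and suppose that \eqref{eq:snr} and \eqref{eq:hyp} hold. Then
\eqref{eq:sdp} has an optimal solution, and every optimal gain $\Kb$ has the following
properties.
\begin{enumerate}
\item[(i)] The matrix $A+B\Kb$ is Schur stable.
\item[(ii)] For impulses at the actuators, and for initial states in $\im E$, the
relative error is at most $4\tau^2$:
\[
I+B^\top P_{\Kb}B\preceq(1+4\tau^2)(I+B^\top PB),\qquad
E^\top P_{\Kb}E\preceq(1+4\tau^2)E^\top PE .
\]
\item[(iii)] For arbitrary initial states, even if $r=0$,
\[
P_{\Kb}\preceq(1+16a^2p)P,\qquad
\frac{\trace P_{\Kb}-\trace P}{\trace P}\le\frac{16\,m\,a^2p^3}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Existence is part of Lemma~\ref{le:feas}.

(i) Let $\Gamma(\zeta):=C(\zeta I-F)^{-1}BR^{-1/2}$. The matrix $F$ is Schur stable, and
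Lemma~\ref{le:loop} with $c=0$ bounds the $\mathcal H_\infty$ norm of $\Gamma$ by
$\sqrt3\tau<1$. Since $A+B\Kb=F+BR^{-1/2}C$,
\[
\det(\zeta I-A-B\Kb)=\det(\zeta I-F)\det(I-\Gamma(\zeta))\ne0\qquad\text{for }|\zeta|\ge1 .
\]

(ii) Lemma~\ref{le:loop} gives \eqref{eq:goal}. If $x(0)=Ec$ and $u=\Kb x$, then $v=Cx$, so
\[
\|z\|^2=|Ec|_P^2+\|Cx\|^2\le|Ec|_P^2+3\tau^2\|z\|^2 .
\]
If $x(0)=0$, $u(0)=u_0$ and $u=\Kb x$ afterwards, then in the same way
\[
\|z\|^2=|u_0|_R^2+\|Cx\|^2\le|u_0|_R^2+3\tau^2\|z\|^2 .
\]
Both claims follow, because $(1-3\tau^2)^{-1}\le1+4\tau^2$ for $\tau\le1/4$.

(iii) Let $u=\Kb x$ with $x(0)$ arbitrary, and set $f(k):=F^kx(0)$. Then $v=Cf+\Gamma v$,
so $\|v\|\le\|Cf\|/(1-\sqrt3\tau)$. The excess cost is $\|v\|^2$, and
$\|C\|/(1-\sqrt3\tau)\le4a\sqrt p$. The first bound follows from $\|f\|\le|x(0)|_P$. For
the second, let $x(0)$ run over an orthonormal basis. Since $C$ has $m$ rows,
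Lemma~\ref{le:ric}(b) shows that the values of $\|Cf\|^2$ sum to at most
$m\|C\|^2\sum_k\|F^k\|^2\le m\|C\|^2p^2$. Finally, $\trace P\ge n$.
\end{proof}

\subsection{Discussion}

With $r=0$, the design uses $mT$ samples. This may be far fewer than $n$, in which case
the programs of \cite{DPT} are infeasible. With $r=n$, item (ii) bounds the relative error
in their $\mathcal H_2$ cost by $4\tau^2$.

Longer experiments can restore the rank of the data. The next result shows that they do
not restore a useful tolerance to noise.

\begin{proposition}\label{pr:barrier}
Let $(A,B)\in\mathcal C(p,a)$, let $E\in\mathbb R^{n\times r}$, and suppose that
$N:=\lfloor(n-1)/(m+r)\rfloor\ge1$. There is an unstabilizable pair $(A',B')$, with
$\|A'\|\le a+1$, that has the following property. Every noise-free trajectory of $(A,B)$
with $x(0)\in\im E$ is a trajectory of $(A',B')$ with a disturbance $d'$ such that
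\[
\|d'\|_T\le2\sqrt p\,e^{-N/(2p)}\|x\|_T\qquad\text{for every }T .
\]
\end{proposition}

\begin{proof}
Since $N(m+r)<n$, there is a unit vector $\phi$ orthogonal to the columns of
$F^j[B\ E]$ for $0\le j<N$. The trajectory satisfies $x(k+1)=Fx(k)+BR^{-1/2}v(k)$. Hence
$\phi^\top x(k)=0$ for $k<N$, and $\phi^\top x(k)=\phi^\top F^Nx(k-N)$ for $k\ge N$. Set
\[
A':=(I-\phi\phi^\top)A+\phi\phi^\top,\qquad B':=(I-\phi\phi^\top)B .
\]
Then $\phi^\top A'=\phi^\top$ and $\phi^\top B'=0$, so $(A',B')$ is not stabilizable. The
required disturbance is $d'(k)=\phi\phi^\top(x(k+1)-x(k))$, and
$\|d'\|_T\le2\|F^N\|\|x\|_T$. Lemma~\ref{le:ric}(b) completes the proof.
\end{proof}

Suppose that the data happen to be noise-free. A method that must stabilize every plant
compatible with \eqref{eq:snr} then fails as soon as the assumed $\delta$ reaches
$2\sqrt p\,e^{-N/(2p)}$. The same proof shows that this also happens for a bound on
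$\|D_0\|$, taken relative to the norm of the matrix of state samples.
Theorem~\ref{th:main} avoids the obstruction because $\Kb$ has to work only for plants
whose optimal cost is moderate.

\section{Limits on experiment length and noise}\label{s:lower}

We now show that \eqref{eq:hyp} has the right form. As in \cite{Ze}, we look for plants
that the data cannot distinguish and that no single gain can control.

\subsection{A family of plants with a hidden path}

Fix $\alpha\ge2$, $\nu=4^j\ge64$, an integer $h\ge\nu$, and numbers
$\sigma_1,\dots,\sigma_h\ge0$ with sum at most one. Let $\rho:=\sqrt{1-1/\nu}$. With a
superscript $+$ denoting the next value, consider the single-input system
\begin{equation}\label{eq:fam}
\begin{aligned}
\xi^+&=\alpha(\xi+u),\\
b_1^+&=u,\qquad b_i^+=\rho\,b_{i-1}\quad(2\le i\le h),\\
e_i^+&=\rho\,(e_{i-1}+\sigma_ib_i)\quad(1\le i\le h),\qquad
e_i^+=2e_{i-1}\quad(h<i\le h+j),
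\end{aligned}
\end{equation}
where $e_0:=0$. For $\omega\in[-1,1]$, let $\Sigma_\omega$ be this system written in the
state coordinates
\[
x=(\xi+\omega e_{h+j},\ b,\ e).
\]
As long as $e=0$, the data do not depend on $\omega$. Yet $\omega$ affects the only
coordinate through which the unstable mode is seen.

We identify a signal with its generating function $\sum_ku(k)\lambda^k$. Starting from rest,
\[
\xi=\frac{\alpha\lambda}{1-\alpha\lambda}\,u,\qquad
b_i=\rho^{i-1}\lambda^iu,\qquad
e_i=(\sigma_1+\dots+\sigma_i)\rho^i\lambda^{i+1}u\quad(i\le h).
\]
In particular, with $N:=h+j+1$,
\begin{equation}\label{eq:t}
e_{h+j}=t\lambda^Nu,\qquad t:=\sqrt\nu\,\rho^h\sum_i\sigma_i .
\end{equation}
Each $b_i$ and $e_i$ is a delayed multiple of $u$. Summing geometric series gives
\begin{equation}\label{eq:g}
\|b\|^2\ge\frac\nu2\|u\|^2,\qquad
\|u\|^2+\|b\|^2+\|e\|^2=G^2\|u\|^2,\qquad 16\le G^2\le4\nu ,
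\end{equation}
for a constant $G>0$.

\begin{lemma}\label{le:class}
$\Sigma_\omega\in\mathcal C(100\nu,3\alpha)$ for every $\omega\in[-1,1]$.
\end{lemma}
\noindent\emph{Proof.} See the appendix.\medskip

For a single-input plant, let
\[
\mathcal E(K):=\frac{1+B^\top P_KB}{1+B^\top PB}-1
\]
be the relative error for an impulse at the actuator.

\begin{lemma}\label{le:hard}
Let $K$ be any static gain.
\begin{enumerate}
\item[(a)] If $K$ stabilizes $\Sigma_\omega$ for all $\omega\in[-1,1]$, then $\alpha t\le8/3$.
\item[(b)] If $\alpha t\le1$ and $K$ stabilizes $\Sigma_1$ and $\Sigma_{-1}$, then
$\mathcal E(K)\ge(\alpha t)^2/12$ for one of them.
\item[(c)] If all $\sigma_i=0$ and $K$ stabilizes $\Sigma_1$ and $\Sigma_{-1}$, then for
one of them some $x\ne0$ satisfies $|x|_{P_K}^2\ge(\alpha^2\nu/24)|x|_P^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k_1$ be the first entry of $K$. Starting from rest,
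$Kx=k_1(\xi+\omega t\lambda^Nu)+f(\lambda)u$, where $f$ is a polynomial with $f(0)=0$ that
does not depend on $\omega$. Since $\det(I-\lambda A)=1-\alpha\lambda$,
\[
\chi_\omega(\lambda):=\det\big(I-\lambda(A+BK)\big)
=(1-\alpha\lambda)\big(1-f(\lambda)-\omega k_1t\lambda^N\big)-k_1\alpha\lambda .
\]
Thus $\chi_\omega(0)=1$ and $\chi_\omega(1/\alpha)=-k_1$. Stability means that
$\chi_\omega$ has no zero in the closed unit disk, so it forces $k_1\ne0$. Below,
integrals and norms of functions are taken over the unit circle with normalized measure.
On this circle, $|1-\alpha\lambda|=|\alpha-\lambda|$.

(a) We use the conformal-mapping argument for gain margins \cite{KT}. Let
\[
\varphi:=k_1t\lambda^N(1-\alpha\lambda)/\chi_0 .
\]
Since $\chi_\omega=\chi_0(1-\omega\varphi)$, the function $\varphi$ is analytic in the
unit disk and omits $(-\infty,-1]\cup[1,\infty)$. The map $\psi\mapsto2\psi/(1+\psi^2)$
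sends the disk conformally onto the complement of these rays. Hence
$\varphi=2\psi/(1+\psi^2)$ for an analytic function $\psi$ with $|\psi|<1$ and with the
same zeros as $\varphi$. The function $\psi/\lambda^N$ is analytic and bounded by one. It
vanishes at $1/\alpha$, where its derivative is $\alpha t/2$. The Schwarz--Pick lemma gives
$\alpha t/2\le(1-\alpha^{-2})^{-1}\le4/3$.

(b) We write $\pm$ for $\omega=\pm1$. The closed-loop response to a unit impulse at the
actuator is $u=(1-\alpha\lambda)/\chi_\pm$ and $\xi=\alpha\lambda/\chi_\pm$. By
\eqref{eq:g}, its cost is $\int W_\pm/|\chi_\pm|^2$, where
\[
W_\pm:=G^2|1-\alpha\lambda|^2+|\alpha\lambda\pm t\lambda^N(1-\alpha\lambda)|^2=W(1\pm\Omega),
\qquad W:=(G^2+t^2)|1-\alpha\lambda|^2+\alpha^2 .
\]
Here $|\Omega|\le2\alpha t|1-\alpha\lambda|/W\le t/G$. Comparing coefficients shows that
$W=W_0|1-\beta\lambda|^2$ for constants $W_0>0$ and $0<\beta<1/\alpha$.

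Define $\psi_\pm:=(1-\beta\lambda)/\chi_\pm-1$. These functions are analytic in the closed
disk and vanish at zero. The cost of $K$ is $W_0\int(1\pm\Omega)|1+\psi_\pm|^2$. The input
$(1-\alpha\lambda)/(1-\beta\lambda)$ also has $u(0)=1$ and gives a square-summable
trajectory. The optimal cost is therefore at most $W_0\int(1\pm\Omega)$. Since
$\int\psi_\pm=0$,
\begin{equation}\label{eq:err}
\mathcal E(K)\ge\frac{(1-t/G)\|\psi_\pm\|^2-2(t/G)\|\psi_\pm\|}{1+t/G}
\qquad\text{for }\Sigma_{\pm1}.
\end{equation}

Let $s:=\max\{\|\psi_+\|,\|\psi_-\|\}$. By the Cauchy--Schwarz inequality,
$|\psi_\pm(1/\alpha)|\le s$. Hence $(1-\beta/\alpha)/|k_1|\le1+s$, and so
$|k_1|(1+s)\ge3/4$. Moreover,
\[
\psi_+-\psi_-=\frac{2k_1t\lambda^N(1-\alpha\lambda)(1-\beta\lambda)}{\chi_+\chi_-}.
\]
Replacing $\lambda^N(1-\alpha\lambda)$ by $\alpha-\lambda$ does not change the norm, and
the norm of an analytic function is at least its modulus at zero. Thus
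$2s\ge2|k_1|\alpha t$, and therefore $s(1+s)\ge3\alpha t/4$. As $\alpha t\le1$, this forces
$s\ge\alpha t/2$.

Since $\alpha\ge2$ and $G\ge4$, we have $t/G\le s/4$ and $t/G\le1/8$. For the sign that
attains $s$, inequality \eqref{eq:err} gives $\mathcal E(K)\ge s^2/3\ge(\alpha t)^2/12$.

(c) Start from $e_h=1$, with all other coordinates zero. Then $e$ does not depend on $u$,
and $e_{h+j}=\sqrt\nu\lambda^j$. The input $u=0$ costs at most $4\nu/3+\nu\le3\nu$. Under
$u=Kx$, the inputs for $\omega=\pm1$ satisfy
\[
u_+-u_-=2k_1\sqrt\nu\,\lambda^j(1-\alpha\lambda)/\chi_0 .
\]
Replace $\lambda^j(1-\alpha\lambda)$ by $\alpha-\lambda$, and use the inequality
$\|\psi\|\ge(1-\alpha^{-2})^{1/2}|\psi(1/\alpha)|$ for analytic $\psi$. This gives
\[
\|u_+-u_-\|\ge2\alpha\sqrt\nu\,(1-\alpha^{-2})^{3/2}\ge\alpha\sqrt\nu .
\]
For one of the two signs, $\|u\|^2\ge\alpha^2\nu/4$. The cost is then at least
$\|b\|^2\ge\alpha^2\nu^2/8$.
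\end{proof}

\subsection{Lower bounds}

Call a family of plants \emph{$(T,\delta)$-indistinguishable} if each member can be given
a disturbance $d=\Delta x$, with $\|\Delta\|\le\delta$, so that every input applied from
rest produces the same states $x(0),\dots,x(T-1)$ in all members. Such disturbances
satisfy \eqref{eq:snr}. A method that uses experiments of length $T$ from rest receives the
same data from all members, however many experiments it runs and however it chooses the
inputs.

\begin{theorem}\label{th:lower}
Let $p\ge6400$, $a\ge6$, $T\ge1$ and $\delta\ge0$, and set
\[
\mu:=10^{-5}\max\big\{\delta\,a\,p^{3/2},\ a\sqrt p\,e^{-400T/p}\big\}.
\]
Each of the following statements holds for some $(T,\delta)$-indistinguishable family of
single-input plants in $\mathcal C(p,a)$.
\begin{enumerate}
\item[(i)] If $\mu\ge3$, no static gain stabilizes all members.
\item[(ii)] Every gain $K$ that stabilizes all members has
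$\mathcal E(K)\ge\min\{\mu,1\}^2/12$ on one of them.
\item[(iii)] Every gain $K$ that stabilizes all members has
$|x|_{P_K}^2\ge10^{-5}a^2p\,|x|_P^2$ on one of them, for some $x\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha:=a/3$, and let $\nu$ be the largest power of $4$ with $100\nu\le p$. Then
$\nu\ge64$, $\nu>p/400$ and $\rho^\nu\ge1/2$. By Lemma~\ref{le:class}, every
$\Sigma_\omega$ belongs to $\mathcal C(p,a)$. There are two ways to keep $e=0$ during the
experiments.

\emph{The path is hidden by noise.} Take $h=\nu$ and
$\sigma_i=\sigma\le\min\{\delta,1/\nu\}$ for all $i$. The disturbance that adds
$-\rho\sigma b_i$ to $e_i^+$ for $i\le h$ has the form $\Delta x$ with
$\|\Delta\|\le\delta$, and it keeps $e=0$. By \eqref{eq:t}, $t\ge\sigma\nu^{3/2}/2$. As
$\sigma$ varies, $\alpha t$ therefore takes every value between $0$ and
$\min\{\delta ap^{3/2}/48000,\ 8\}$.

\emph{The path is hidden by delay.} Take $h=\max\{T,\nu\}$, $\sigma_h\in[0,1]$, all other
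$\sigma_i=0$, and $d=0$. Then $e(k)=0$ for $k\le h$, and $\rho^h\ge2^{-1-T/\nu}$. As
$\sigma_h$ varies, $\alpha t$ takes every value between $0$ and
$a\sqrt p\,e^{-400T/p}/120$.

Every value $\alpha t\in[0,\min\{\mu,3\}]$ is thus attained by a
$(T,\delta)$-indistinguishable family $\{\Sigma_\omega\}$. Item (i) follows from
Lemma~\ref{le:hard}(a) with $\alpha t=3$, and item (ii) from Lemma~\ref{le:hard}(b) with
$\alpha t=\min\{\mu,1\}$. Item (iii) follows from Lemma~\ref{le:hard}(c), since
$\alpha^2\nu/24\ge a^2p/86400$.
\end{proof}

By (ii), guaranteeing $\mathcal E(K)\le4\tau^2$ over $\mathcal C(p,a)$ with $\tau\le1/7$
requires $\mu\le7\tau$. By (i), stabilization alone requires $\mu<3$. For every
$\tau\le1/4$ and large $ap/\tau$, the conditions
\[
T\gtrsim p\log\frac{ap}\tau,\qquad\delta\lesssim\frac{\tau}{a\,p^{3/2}}
\]
are therefore necessary. Apart from constants, they differ from \eqref{eq:hyp} only by the
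term $\log_2T$. That term is $O(a\sqrt p)$ when $\tau$ is fixed and $T$ has the minimal
order. Item (iii) shows that the factor $a^2p$ in Theorem~\ref{th:main}(iii) also has the
right order.

\begin{remark}
The noise threshold for stabilization is the same for $n=2$ and disturbances proportional
to the input. Take
\[
\xi^+=\alpha\xi+\alpha u/\sqrt\nu,\qquad e^+=(1-1/\nu)e+\sigma u,\qquad x=(\xi+\omega e,e),
\]
with $\omega=\pm1$ and $|\sigma|\le8/(\alpha\nu^{3/2})$. Then $\|A\|\le3\alpha$, and the
feedback $u=-\sqrt\nu\,\xi$ shows that $\|P\|\lesssim\nu$. The disturbances
$d=-\sigma(\omega,1)^\top u$ make the data from rest identical. For the gain $(k_1,k_2)$,
the value at $1$ of the closed-loop characteristic polynomial is
\[
(1-\alpha-\alpha k_1/\sqrt\nu)/\nu+(\alpha-1)(\omega k_1+k_2)\sigma .
\]
Stability for $\sigma=0$ makes the first term less than $2/\nu$ and forces
$|k_1|>\sqrt\nu/2$. Choose $\omega$ so that $|\omega k_1+k_2|\ge|k_1|$. Some admissible
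$\sigma$ then makes the sum negative, and that closed loop is unstable.
\end{remark}

\section{Verification, resets, nonlinear systems and de-noising}\label{s:ext}

\subsection{Verification and size of the program}

The gain $\Kb$ depends only on the data and on $\tau$. Suppose that bounds $p,a,\delta$
satisfying \eqref{eq:hyp} are known. Then Theorem~\ref{th:main} certifies $\Kb$ for every
plant in $\mathcal C(p,a)$ that explains the data with ratio at most $\delta$. In the
terminology of \cite{Sh}, the data are informative given this prior knowledge.

Let $\Pi$ be the orthogonal projector onto the span of the recorded states. Replacing $K$
by $K\Pi$ preserves \eqref{eq:fit} and does not increase the objective. Hence
\eqref{eq:sdp} can be solved in a state space of dimension at most $(m+r)T$.

\subsection{Imperfect resets and measurement noise}

If an experiment meant to start at rest has $x(0)\ne0$, we record $0$ in place of $x(0)$.
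This adds $Ax(0)$ to $d(0)$, and Theorem~\ref{th:main} applies whenever the modified
disturbance satisfies \eqref{eq:snr}. A measurement error $\tilde x$ likewise adds
$\tilde x(k+1)-A\tilde x(k)$ to $d(k)$.

Each experiment can be divided by its own amplitude. By \eqref{eq:imp}, the $m$ impulse
experiments can therefore be run consecutively without resets, provided that each impulse
is large enough compared with the current state and the noise. This device comes from
\cite{CH}. For unstable plants it may require exponentially growing inputs.

\subsection{Nonlinear systems}

Let $x^+=f(x,u)$ be undisturbed and continuously differentiable near a known equilibrium,
with linearization in $\mathcal C(p,a)$. As in \cite{DPT}, we regard the remainder as
noise. Fix $\tau$ and $T$ as in \eqref{eq:hyp}, and apply impulses of amplitude $\alpha$ at
the equilibrium. The deviations are $O(\alpha)$ and the remainder is $o(\alpha)$, so
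\eqref{eq:imp} gives $\delta\to0$ as $\alpha\to0$. For small $\alpha$,
Theorem~\ref{th:main} applies to the linearization, and $\Kb$ makes the equilibrium
locally exponentially stable.

\subsection{De-noising through averaging}

The averaging scheme of \cite{DPT} also applies. Repeat each of the $m$ impulse
experiments $N$ times from rest. Suppose that the disturbances have zero mean, are
independent across repetitions, and satisfy $\mathbb E|d(k)|^2\le\sigma^2$. They may be
correlated in time. The averaged data have $\mathbb E\|D(k)\|\le\sigma\sqrt{m/N}$. By
\eqref{eq:imp} and Markov's inequality, with probability at least $1-\beta$ they satisfy
\eqref{eq:snr} with
\[
\delta=\frac{T\sigma}{\alpha\beta}\sqrt{\frac mN}.
\]
Such disturbances can thus have any size if $N$ is large enough, and $n$ enters only
through their total power $\sigma^2$.

\section{Concluding remarks}\label{s:end}

From experiments started at rest, one can learn a stabilizing static gain that is nearly
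optimal for impulses at the actuators, without exciting the whole state space. For a fixed
accuracy, and in the worst case over $\mathcal C(p,a)$ with $a$ and $p$ large, the required
length is of order $p\log(ap)$ and the tolerable noise-to-signal ratio is of order
$1/(ap^{3/2})$.

Two questions remain open. We have not shown that the total number $mT$ of samples is
optimal when $m>1$. We also give no bound on the state during the experiments, which can
grow exponentially in $T$ when the plant is unstable.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:ric}]
(a) Sum \eqref{eq:ric} along the trajectory.

(b) With $u=\Ko x$, identity \eqref{eq:ric} gives
$|Fx|_P^2\le|x|_P^2-|x|^2\le(1-1/p)|x|_P^2$. The first two bounds follow, using
$I\preceq P\preceq pI$. With $u=0$, it gives
$\Ko^\top R\Ko=I+A^\top PA-P\preceq a^2pI$.

(c) Extend $d$ by zero from time $N$ on, and write $x^+=Fx+d$. By \eqref{eq:ric},
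\[
|z|^2=|x|_P^2-|x^+-d|_P^2\le|x|_P^2-|x^+|_P^2+2d^\top Px^+ .
\]
Summing over all times gives $\|z\|^2\le2p\|d\|\|z\|$.

(d) The argument is that of \cite{GR}. The first inequality follows from (a) with $v=0$.
For the second, take an optimal trajectory and let $s_k:=\sum_{i=k}^{N-1}|z(i)|^2$. By
optimality,
\[
s_k=J_{N-k}(x(k))\le p|x(k)|^2\le p(s_k-s_{k+1}),
\]
so $s_{k+1}\le(1-1/p)s_k$. Follow this trajectory up to time $N-1$ and then apply $\Ko$.
Since $|x(N-1)|^2\le s_{N-1}$, we obtain
\[
|x(0)|_P^2\le s_0+(p-1)s_{N-1}\le\big(1+p(1-1/p)^N\big)s_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:chol}]
The value $b^\top\Lambda_kb$ is the minimum of $w^\top Sw$ over the vectors $w$ whose
$k$-th block is $b$ and whose earlier blocks are zero. It therefore lies between
$(1-\epsilon)|b|^2$ and $(1+\epsilon)|b|^2$, which proves the first claim. From
$S=L^\top\Lambda L$ it follows that $\|L\|^2$ and $\|L^{-1}\|^2$ are at most
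$(1+\epsilon)/(1-\epsilon)$.

Let $\Low(M)$ be the strictly block lower triangular part of $M$. We use the classical
bound $\|\Low(M)\|\le\lceil\log_2N\rceil\|M\|$ \cite{KP}. To see it, split the block
indices into two halves. Then $\Low(M)$ is the lower left corner of $M$ plus the direct
sum of the strictly lower parts of the two diagonal corners, and induction applies.

The matrix $SL^{-1}=L^\top\Lambda$ is block upper triangular. Hence
\[
L^{-1}-I=\Low(L^{-1})=-\Low\big((S-I)L^{-1}\big),
\]
and so $\|L-I\|\le\|L\|\|L^{-1}-I\|\le\lceil\log_2N\rceil\,\epsilon\,\|L\|\|L^{-1}\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:class}]
The map $(\xi,b,e)\mapsto x$ and its inverse have norm at most $\sqrt3$. It is therefore
enough to prove, in the coordinates \eqref{eq:fam}, that the system matrix has norm at
most $\alpha$ and that the optimal cost from a unit vector is at most $11\nu$.

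Group $(b,e)$ into the stages $b_1,\ (b_2,e_1),\dots,(b_h,e_{h-1}),\ e_h,\dots,e_{h+j}$.
The free dynamics map each stage into the next, and the last to zero, with norm at most
$2\le\alpha$. This proves the bound on the system matrix. It also shows that free
responses started in different stages are orthogonal.

Start from a unit vector in one stage. Up to the stage $e_h$, after $k$ steps the
$b$-coordinate has modulus at most $\rho^k$ and the $e$-coordinate at most $\sqrt2\rho^k$,
because $\sum_i\sigma_i\le1$. These steps contribute at most $3\nu$ to the energy. The last
$j$ stages contribute at most $2\sum_{l=0}^j4^l\le8\nu/3$. Hence the free response of
$(b,e)$ has energy at most $6\nu|(b,e)(0)|^2$.

Now apply $u=-\xi$. This feedback is stabilizing, and it makes $\xi$ and $u$ vanish from
time one on. By superposition and \eqref{eq:g}, the cost is at most
\[
\xi(0)^2+\big(2\sqrt\nu\,|\xi(0)|+\sqrt{6\nu}\,|(b,e)(0)|\big)^2
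\le11\nu\,|(\xi,b,e)(0)|^2 .\qedhere
\]
\end{proof}

\end{document}
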